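# A Linear-Algebra Proof of M-Stationarity for Mathematical Programs with Vanishing Constraints under MPVC-GCQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel and Kanzow showed that a local minimizer of a *mathematical program with vanishing constraints* (MPVC for short) is M-stationary if a tailored Guignard constraint qualification, MPVC-GCQ, holds there. The simplest proof known to us, due to Harder, reduces this theorem to Farkas' lemma, which is itself a special case of the theorem. We keep the reduction and replace the appeal to Farkas' lemma by a short direct argument: after discarding superfluous linearized constraints, we obtain the multipliers by inverting one matrix. The resulting proof uses only the definition of the derivative and elementary linear algebra. It needs no normal cones, separation, compactness or induction.

**Key Words:** Mathematical programs with vanishing constraints, M-stationarity, Guignard constraint qualification, Farkas' lemma

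**Mathematics Subject Classification:** 90C30, 90C33, 90C46

## 1 Introduction

We study the program

$$
\begin{array}{lll}
\min & f(x) & \\
\text{s.t.} & g_i(x)\le 0 & \forall i=1,\dots,m,\\
& h_j(x)=0 & \forall j=1,\dots,p,\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0 & \forall i=1,\dots,l,
\end{array}
\tag{1}
$$

where $f,g_i,h_j,G_i,H_i:\mathbb R^n\to\mathbb R$ are continuously differentiable. Such *mathematical programs with vanishing constraints* were introduced in [1]. Their local minimizers need not be KKT points. The main result of Hoheisel and Kanzow [9, Theorem 3.4] is that local minimizers satisfying MPVC-GCQ fulfil the weaker M-stationarity conditions.

The proof in [9] lifts the linearized problem to a larger space and computes a limiting normal cone. It then combines Robinson's theorem on polyhedral multifunctions with an intersection rule based on calmness. Later work showed that this machinery can be avoided. Benko and Gfrerer [3, 4] observed that one polyhedral piece of the linearized problem already yields M-stationary multipliers; see in particular [4, Section 2]. Harder [8, Section 5] gave a very short proof based on this piece. To our knowledge, it is the simplest one available.

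The one substantial step left in that proof is the existence of multipliers for the polyhedral piece, which is Farkas' lemma [6]. This step carries the difficulty of the theorem: the reduction to it takes a few lines, and conversely the theorem contains Farkas' lemma (Proposition 4.1). Our aim is therefore to simplify this step.

We keep only an irredundant set of linearized constraints. For each of them, there is then a descent direction violating that constraint alone. These directions show that the remaining gradients are linearly independent, and they give a formula for the multipliers. The passage to a minimal system is borrowed from Conforti, Di Summa and Zambelli [5]. The independence argument adapts the splitting of coefficients by sign in Radon's proof of Helly's theorem [11]. We have not found this combination in the literature.

The simplification we claim concerns the tools needed for a complete proof. If Farkas' lemma may simply be quoted, we do not shorten Harder's argument.

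Section 2 fixes the definitions, and Section 3 contains the entire proof. Section 4 compares it with earlier ones, and Section 5 adds some final remarks.

*Notation:* Inequalities between vectors, as well as maxima of vectors, are understood componentwise. We write $e^k$ for the $k$-th unit vector and $I$ for the identity matrix. The dual cone of $\mathcal C\subseteq\mathbb R^n$ is $\mathcal C^*:=\{v\mid v^Td\ge0\ \forall d\in\mathcal C\}$.

## 2 Preliminaries

This section contains definitions only, all taken from [9]. Let $X$ be the feasible set of (1), and fix $x^*\in X$. Put

$$
I_g:=\{i\mid g_i(x^*)=0\},\qquad I_+:=\{i\mid H_i(x^*)>0\},\qquad I_0:=\{i\mid H_i(x^*)=0\}.
$$

We split $I_+=I_{+0}\cup I_{+-}$ and $I_0=I_{0+}\cup I_{00}\cup I_{0-}$, where the second subscript is the sign of $G_i(x^*)$. The *tangent cone* at $x^*$ is

$$
\mathcal T(x^*):=\Big\{d\in\mathbb R^n\ \Big|\ \exists\{x^k\}\subseteq X,\ t_k\downarrow0:\ x^k\to x^*,\ \frac{x^k-x^*}{t_k}\to d\Big\},
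$$

and the *MPVC-linearized cone* $\mathcal L_{MPVC}(x^*)$ consists of all $d\in\mathbb R^n$ with

$$
\begin{array}{ll}
\nabla g_i(x^*)^Td\le0 & (i\in I_g),\\
\nabla h_j(x^*)^Td=0 & (j=1,\dots,p),\\
\nabla H_i(x^*)^Td=0 & (i\in I_{0+}),\\
\nabla H_i(x^*)^Td\ge0 & (i\in I_{00}\cup I_{0-}),\\
\nabla G_i(x^*)^Td\le0 & (i\in I_{+0}),\\
(\nabla H_i(x^*)^Td)(\nabla G_i(x^*)^Td)\le0 & (i\in I_{00}).
\end{array}
\tag{2}
$$

**Definition 2.1** *Let $x^*$ be feasible for (1).*

*(a) MPVC-GCQ holds at $x^*$ if $\mathcal T(x^*)^*=\mathcal L_{MPVC}(x^*)^*$.*

*(b) The point $x^*$ is M-stationary if there are $\lambda\in\mathbb R^m$, $\mu\in\mathbb R^p$ and $\eta^H,\eta^G\in\mathbb R^l$ with*

$$
\nabla f(x^*)+\sum_{i=1}^m\lambda_i\nabla g_i(x^*)+\sum_{j=1}^p\mu_j\nabla h_j(x^*)-\sum_{i=1}^l\eta_i^H\nabla H_i(x^*)+\sum_{i=1}^l\eta_i^G\nabla G_i(x^*)=0
\tag{3}
$$

*and*

$$
\begin{aligned}
&\lambda_i\ge0,\quad \lambda_ig_i(x^*)=0\quad(i=1,\dots,m),\\
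&\eta_i^H=0\ \ (i\in I_+),\qquad \eta_i^H\ge0\ \ (i\in I_{0-}),\\
&\eta_i^G=0\ \ (i\in I_{+-}\cup I_{0-}\cup I_{0+}),\qquad \eta_i^G\ge0\ \ (i\in I_{+0}\cup I_{00}),\\
&\eta_i^H\eta_i^G=0\ \ (i\in I_{00}).
\end{aligned}
\tag{4}
$$

## 3 M-Stationarity under MPVC-GCQ

We first construct multipliers for a finite list of linear inequalities. The statement is classical, being Farkas' lemma in Carathéodory's form. Our contribution is its proof.

**Lemma 3.1** *Let $c,a_1,\dots,a_s\in\mathbb R^n$ be such that $c^Td\ge0$ whenever $a_k^Td\le0$ for all $k$. Then $-c$ is a nonnegative combination of a linearly independent subfamily of $a_1,\dots,a_s$.*

**Proof.** Choose a smallest subfamily for which the hypothesis remains true, say $a_1,\dots,a_r$. If $r=0$, then $c=0$ and we are done. Otherwise, let $A$ be the matrix with rows $a_1^T,\dots,a_r^T$, so that

$$
Ad\le0\quad\Longrightarrow\quad c^Td\ge0.
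\tag{5}
$$

By minimality, for each $j=1,\dots,r$ there is a vector $d^j$ with

$$
c^Td^j<0\qquad\text{and}\qquad a_k^Td^j\le0\quad(k\le r,\ k\ne j).
\tag{6}
$$

Let $D$ be the matrix with columns $d^1,\dots,d^r$. By (6), the $r\times r$ matrix $AD$ has nonpositive entries off its diagonal.

We claim that $AD$ is nonsingular. Let $ADt=0$, and put $u:=\max\{t,0\}$ and $v:=\max\{-t,0\}$. Then $t=u-v$ and $ADu=ADv$. For each $k$, we have $u_k=0$ or $v_k=0$, so one of the two equal numbers $(ADu)_k$ and $(ADv)_k$ is a sum of nonpositive terms. Hence $ADu=ADv\le0$. Now (5) gives $\sum_j u_j\,c^Td^j\ge0$, which forces $u=0$ by (6). In the same way $v=0$, and the claim follows.

Define

$$
B:=D(AD)^{-1},\qquad y:=-B^Tc.
$$

Since $AB=I$, the rows of $A$ are linearly independent, and (5) applied to $-Be^k$ gives $y_k\ge0$ for every $k$. Finally, for any $d\in\mathbb R^n$, the vector $w:=d-BAd$ satisfies $Aw=0$. Applying (5) to $w$ and $-w$, we obtain

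$$
0=c^Tw=(c+A^Ty)^Td .
$$

As $d$ was arbitrary, $-c=A^Ty=\sum_{k=1}^r y_ka_k$. $\square$

We can now prove the main result. Its first assertion is [9, Theorem 3.4] at full strength. The addendum requires no further work and also follows from [3, 8] together with Carathéodory's theorem.

**Theorem 3.2** *Let $x^*$ be a local minimizer of (1) at which MPVC-GCQ holds. Then $x^*$ is M-stationary. Moreover, the multipliers can be chosen so that $\eta_i^G=0$ for all $i\in I_{00}$ and the gradients with nonzero multipliers in (3) are linearly independent.*

**Proof.** Put $c:=\nabla f(x^*)$. If $d\in\mathcal T(x^*)$, with associated sequences $\{x^k\}$ and $\{t_k\}$, then local minimality gives

$$
c^Td=\lim_{k\to\infty}\frac{f(x^k)-f(x^*)}{t_k}\ge0 .
$$

Hence $c\in\mathcal T(x^*)^*=\mathcal L_{MPVC}(x^*)^*$.

As in [3, 8], we treat the constraints $H_i\ge 0$ with $i\in I_{00}$ as equations. That is, we let $a_1,\dots,a_s$ be the list

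$$
\begin{array}{ll}
\nabla g_i(x^*) & (i\in I_g),\\
\pm\nabla h_j(x^*) & (j=1,\dots,p),\\
\pm\nabla H_i(x^*) & (i\in I_{0+}\cup I_{00}),\\
-\nabla H_i(x^*) & (i\in I_{0-}),\\
\nabla G_i(x^*) & (i\in I_{+0}).
\end{array}
\tag{7}
$$

Suppose that $a_k^Td\le0$ for all $k$. Then $d$ satisfies the first five lines of (2). It also satisfies the last one, because $\nabla H_i(x^*)^Td=0$ for $i\in I_{00}$. Thus $d\in\mathcal L_{MPVC}(x^*)$, and so $c^Td\ge0$.

Lemma 3.1 therefore writes $-\nabla f(x^*)$ as a nonnegative combination of linearly independent members of (7). This is equation (3), with multiplier zero for every gradient that does not occur. The multipliers of gradients listed in (7) with only one sign are nonnegative, as (4) requires. For $i\in I_{00}$, the gradient $\nabla G_i(x^*)$ is not listed, so $\eta_i^G=0$ and $\eta_i^H\eta_i^G=0$. Likewise, every multiplier that (4) requires to vanish belongs to an unlisted gradient. Hence (4) holds. $\square$

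## 4 Comparison with Earlier Proofs

Theorem 3.2 was derived from Lemma 3.1 in a few lines. The next result shows that, conversely, the theorem of [9] implies Farkas' lemma.

**Proposition 4.1** *Let $c,a_1,\dots,a_m\in\mathbb R^n$ satisfy the hypothesis of Lemma 3.1. Consider (1) with*

$$
f(x):=c^Tx,\qquad g_i(x):=a_i^Tx,\qquad p=0,\qquad l=1,\qquad G_1\equiv H_1\equiv0 .
$$

*Then $x^*=0$ is a minimizer at which MPVC-GCQ holds. It is M-stationary if and only if $c+\sum_i\lambda_ia_i=0$ for some $\lambda\ge0$.*

**Proof.** The feasible set is $X=\{x\mid a_i^Tx\le0\ \forall i\}$, so the origin is a minimizer by hypothesis. Since $X$ is a closed cone, $\mathcal T(0)=X$. All $g_i$ are active at the origin and $\nabla G_1=\nabla H_1=0$, so (2) gives $\mathcal L_{MPVC}(0)=X$. Thus MPVC-GCQ holds. The last assertion is read off from (3) and (4). $\square$

Consequently, a complete proof of the theorem must establish Farkas' lemma, and the proofs in [3, 8] have to be counted together with a proof of that lemma. We compare Lemma 3.1 with three short ones.

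(a) The geometric proof, in the concise form given by Kager [10], first shows that a finitely generated cone is closed. This takes representations of minimal support and a compactness argument. It then finds a nearest point by a second compactness argument and differentiates the squared distance. Lemma 3.1 takes no limits.

(b) The closest argument is that of Conforti, Di Summa and Zambelli [5]; see also [12, Section 10]. It passes to a minimal infeasible system, converts the inequalities into equations by an induction, and applies the theorem of the alternative for linear equations. In Lemma 3.1, the single sign check on $ADu=ADv$ replaces the induction. Checks of this kind are familiar from the theory of matrices with nonpositive off-diagonal entries [7].

(c) Bartl's algebraic proof [2] is of about the same length as ours, so we claim no saving in lines over it. It proceeds by induction on the number of inequalities and modifies the data at each step. Lemma 3.1 works with the original gradients, expresses the multipliers by one formula, and yields linear independence at the same time.

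## 5 Final Remarks

We have proved that local minimizers of (1) satisfying MPVC-GCQ are M-stationary, using no result beyond the invertibility of a square matrix with trivial kernel.

The proof needs differentiability of the data only at $x^*$. It uses local minimality and MPVC-GCQ only to ensure that $\nabla f(x^*)$ lies in the dual of the cone $\mathcal K:=\{d\mid a_k^Td\le0\ \forall k\}$ defined by (7). Hence MPVC-GCQ may be replaced by the inclusion $\mathcal T(x^*)^*\subseteq\mathcal K^*$. A weakening of this kind already appears in [8, Section 5].
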